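# Noise-free Wavelet Estimators: Largest Maxisets and Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In Gaussian white noise of level $\varepsilon$, call an estimator *noise-free* if, with high probability and whatever the signal, it sets to zero every block of wavelet coefficients on which the signal vanishes. We study the best $L_2$-performance compatible with this requirement, for dyadic horizontal blocks of subpolynomial length and with no assumption on the form of the estimator. We consider the usual rates of smoothness $s$ and signals with a minimal Besov regularity. A noise-free estimator with a largest maxiset then exists if and only if the block length is $O(\log\varepsilon^{-1})$, and block thresholding with the $\ell_2$-score is such an estimator. It remains the best when $\varepsilon^{-\gamma}$ false blocks are tolerated with $\gamma<1/(1+2s)$. No best estimator exists when $\gamma>1/(1+2s)$. For lengths $O(\log\varepsilon^{-1})$, we also construct one estimator that is minimax, with the exact constant, among asymptotically noise-free estimators. This holds simultaneously over all solid classes that are invariant under block rearrangements and whose risk is polynomially larger than $\varepsilon^2$, including the Besov balls.

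*Key words:* Besov spaces, block thresholding, exact constants, false positives, minimax and maxiset approaches

## 1. Introduction

One attraction of the universal threshold of Donoho & Johnstone (1994) is that, with probability tending to one, it removes all the coefficients that contain only noise (see also Donoho, 1995). Its rate over Besov balls carries a logarithmic factor. Block thresholding removes this factor on many Besov balls (Hall *et al.*, 1998; Cai, 1999) and retains a coarser form of the guarantee: it removes all the *blocks* that contain only noise.

Autin *et al.* (2014) compared block rules through their maxisets, that is, the sets of functions that they estimate at a given rate. They fixed a block length of order $\log\varepsilon^{-1}$ and scored each block by an $\ell_p$-norm. With thresholds adapted to the score, they found $p=2$ to be the best choice, and they interpreted this as a balance between false positives and false negatives.

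That interpretation suggests a question about all estimators. Once false positives are controlled, how well can a function be estimated, and which length, score and threshold are optimal? We give three answers.

(i) If the blocks have length $O(\log\varepsilon^{-1})$, the $\ell_2$-score has the largest maxiset among *all* noise-free estimators (theorem 1). Competitors may use all the data in any way, and may be designed for one particular function. As in Autin *et al.* (2014), maxisets are subsets of $\mathcal B^{s/(1+2s)}_{2,\infty}$.

(ii) For longer blocks of subpolynomial length, no best estimator exists. Nor does one exist if the tolerated number of false blocks polynomially exceeds the square root of the effective dimension $\varepsilon^{-2/(1+2s)}$ (theorem 2). The order $\log\varepsilon^{-1}$ is the only length at which a best noise-free estimator exists and attains the minimax rate on $\mathcal B^s_{2,\infty}$ (corollary 1).

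(iii) Maxisets do not see constants. For lengths $O(\log\varepsilon^{-1})$, a likelihood score with an explicit level-dependent threshold attains the exact constrained minimax risk, up to an additive remainder. It does so over every solid class invariant under block rearrangements (theorem 3 and corollary 2).

Earlier maxiset comparisons concern specified types of procedures, such as thresholding rules (Cohen *et al.*, 2001; Autin, 2008) or model selection (Autin *et al.*, 2010). Cai (2008) showed that adaptation requires pooling a logarithmic number of coefficients. Our lower bound on the length has a different cause, since it holds at a single known function. Exact constants over Besov balls are known in the absence of any constraint on false positives (Donoho & Johnstone, 1998; Zhang, 2005; see Cai & Zhou, 2009, for block rules).

Our constraint is strong control of the generalized familywise error rate of Lehmann & Romano (2005). Testing power under familywise control was studied by Gao (2019) for thresholding procedures, by Rosset *et al.* (2022) for a fixed number of hypotheses, and by Dubey & Huo (2026) for block-separable procedures. We know of no earlier determination of the best maxiset, or of the exact estimation risk, under this constraint.

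Section 2 describes the model and Section 3 the estimators. Section 4 states the main results, Section 5 evaluates the constant on a Besov ball, and Section 6 concludes. All proofs are in the Appendix.

## 2. Wavelet setting and model

Fix a periodized orthonormal wavelet basis of $L_2([0,1])$. Let $\theta_{jk}$, $j\ge0$, $0\le k<2^j$, be the wavelet coefficients of $f$. We observe
$$\hat\theta_{jk}=\theta_{jk}+\varepsilon\xi_{jk},$$
with independent standard Gaussian $\xi_{jk}$, and likewise for the scaling coefficient. Write
$$L=\log\varepsilon^{-1},\qquad \lambda_\varepsilon=\varepsilon\sqrt L,\qquad \mathcal R_\varepsilon(\tilde f,f)=\mathbb E_f\|\tilde f-f\|_2^2 .$$
The norm $\|\cdot\|$ is Euclidean and is not normalized.

The block length $l=l_\varepsilon$ is a power of two. We assume throughout that it is non-decreasing as $\varepsilon\downarrow0$ and that $l_\varepsilon=\varepsilon^{-o(1)}$. Each level with $2^j\ge l$ is divided into $n_j=2^j/l$ consecutive blocks. We denote by $\mathcal P_\varepsilon$ the set of all blocks and by $\theta_B$ the vector of coefficients in $B$. The remaining $l$ coefficients, including the scaling coefficient, are called *coarse*. The choice $l=1$ gives individual coefficients.

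Besov spaces are defined by their sequence norms. In particular, $\mathcal B^s_{2,\infty}$ is the union over $R$ of the balls
$$\mathcal B^s_{2,\infty}(R)=\Big\{f:\ \sum_{j\ge J}\sum_k\theta_{jk}^2\le R^22^{-2Js}\ \text{ for all }J\ge0\Big\}.$$

For $s>0$ and $0\le\nu\le1/2$, we consider the rate
$$\rho_\varepsilon=(\varepsilon L^\nu)^\beta,\qquad \beta=\frac{4s}{1+2s}.$$
The minimax rate corresponds to $\nu=0$ and the rate of hard thresholding to $\nu=1/2$. The maxiset of $\tilde f$ is
$$\mathrm{MS}(\tilde f,\rho)=\big\{f\in\mathcal B^{s/(1+2s)}_{2,\infty}:\ \mathcal R_\varepsilon(\tilde f,f)=O(\rho_\varepsilon)\text{ as }\varepsilon\to0\big\}.$$
The Besov condition makes the levels with $2^j\ge\varepsilon^{-2}$ negligible. Unlike Autin *et al.* (2014), we do not intersect maxisets over the threshold constant, since a general estimator has no such constant.

## 3. Estimators that control false positives

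An estimator with coefficients $\tilde\theta$ *keeps* the block $B$ if $\tilde\theta_B\neq0$. A kept block is *false* if $\theta_B=0$.

**Definition 1.** A possibly randomized estimator is *$(F,\alpha)$-clean* at noise level $\varepsilon$ if
$$\mathbb P_f(\text{it keeps at least }F\text{ false blocks})\le\alpha\qquad\text{for every }f\in L_2([0,1]).$$
Fix $0\le\gamma<2$ and put $F_\varepsilon=\lceil\varepsilon^{-\gamma}\rceil$. An estimator is *clean* if, for some $\alpha<1$, it is $(F_\varepsilon,\alpha)$-clean for all small $\varepsilon$.

The noise-free case is $\gamma=0$. We shall use two estimators. Both estimate the coarse coefficients by their empirical values.

**Definition 2.** The estimator $\hat f^{\rm BT}_m$ takes the value $\hat\theta_B\mathbf 1\{\|\hat\theta_B\|>m\lambda_\varepsilon\}$ on blocks with $2^j<\varepsilon^{-2}$, and zero on the other blocks.

This is hard thresholding when $l=1$ and BlockShrink when $l\asymp L$.

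For the second estimator, let $\Gamma$ be the group of signed permutations of $\mathbb R^l$. For $x,y\in\mathbb R^l$ and $\xi\sim\mathcal N(0,I_l)$, put
$$\Lambda_x(y)=\frac1{|\Gamma|}\sum_{\sigma\in\Gamma}e^{\langle\sigma x,y\rangle-\|x\|^2/2},\qquad T(y)=\sup_x\log\Lambda_x(y),\qquad D(x)=\mathbb E\log\Lambda_x(x+\xi).$$
Thus $\Lambda_x$ is the likelihood ratio of a noisy random rearrangement of $x$ against pure noise, and $D(x)$ is the corresponding Kullback–Leibler divergence. The *likelihood score* $T$ is a Gaussian counterpart of the universal test of Hoeffding (1965) and of profile maximum likelihood (see Acharya *et al.*, 2017).

Kept blocks are shrunk by an empirical Bayes rule in the sense of Robbins (1951), selected by the unbiased risk estimate of Stein (1981). Let $g_1=0,g_2,\dots$ be a dense sequence among the odd, compactly supported $C^1$ functions, for the norm $\|g\|_\infty+\|g'\|_\infty$. Let $K_l$ be the largest $K$ such that
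$$K\max_{k\le K}(1+\|g_k\|_\infty+\|g_k'\|_\infty)^2\le l^{1/4}.$$
Put $U_k=1+2g_k'+g_k^2$. Let $\hat k$ be the first minimizer of $\sum_iU_k(y_i)$ over $k\le K_l$, and set $e_l(y)=(y_i+g_{\hat k}(y_i))_{i\le l}$.

**Definition 3.** Given $F\ge1$ and $0<\delta<1/8$, put
$$L_j=\max(L,\log2^j),\qquad u_j=\max\{0,\log(n_j/F)\},\qquad t_j=u_j+\delta^2L_j .$$
On a block $B$ of level $j$, the estimator $\hat f^\delta$ takes the value
$$\varepsilon\,e_l(\hat\theta_B/\varepsilon)\,\mathbf 1\{T(\hat\theta_B/\varepsilon)>t_j\}.$$

## 4. Main results

Denote the energy of the small blocks by
$$\Delta_\varepsilon(f,t)=\sum_{B\in\mathcal P_\varepsilon}\|\theta_B\|^2\mathbf 1\{\|\theta_B\|\le t\}.$$
A clean estimator must lose a fixed part of this energy, at every function where there is enough of it.

**Proposition 1.** *Let $0\le\alpha<1$ and $0<\eta<1-\alpha$. For $\varepsilon<\varepsilon_0(\eta)$, every $(F,\alpha)$-clean estimator $\tilde f$ and every $f\in L_2([0,1])$ satisfy*
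$$\mathcal R_\varepsilon(\tilde f,f)\ge(1-\alpha-\eta)\Big\{\Delta_\varepsilon\big(f,\tfrac12\sqrt\eta\,\lambda_\varepsilon\big)-F^2\varepsilon^{2-\eta}\Big\}.$$

### 4.1. Maxiset results

Define
$$\mathcal W=\Big\{f\in\mathcal B^{s/(1+2s)}_{2,\infty}:\ \sum_{B\in\mathcal P_\varepsilon}\min(\|\theta_B\|^2,\lambda_\varepsilon^2)=O(\rho_\varepsilon)\Big\}.$$
A clean estimator is *best* if its maxiset contains that of every clean estimator.

**Theorem 1 (Largest maxiset).** *Suppose that $l_\varepsilon\le AL$ and $\gamma<1/(1+2s)$. For $m\ge2\sqrt A+8$, the estimator $\hat f^{\rm BT}_m$ is $(1,2\varepsilon^6)$-clean, and every clean estimator $\tilde f$ satisfies*
$$\mathrm{MS}(\tilde f,\rho)\subset\mathcal W=\mathrm{MS}(\hat f^{\rm BT}_m,\rho).$$

For $l=1$, the theorem says that pooling cannot enlarge the maxiset of hard thresholding as long as individual false positives are controlled.

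**Theorem 2 (Non-existence).** *Suppose that $\limsup_{\varepsilon\to0}l_\varepsilon/L=\infty$, or that $\gamma>1/(1+2s)$. Then no estimator, clean or not, has a maxiset containing those of all clean estimators.*

**Corollary 1.** *Let $\gamma<1/(1+2s)$. At the function with coefficients $\theta_{jk}=2^{-j(s+1/2)}$, every clean estimator has risk at least of order $(\varepsilon^2L/l_\varepsilon)^{2s/(1+2s)}$. Consequently, for $\nu=0$, there is a best clean estimator whose maxiset contains $\mathcal B^s_{2,\infty}$ if and only if $l_\varepsilon\asymp\log\varepsilon^{-1}$.*

*Remark 1.* Take $l\asymp L$, $\gamma=0$ and $p<2$. Choose a level with $2^{j(s+1/2)}\asymp l^{1/p}/\lambda_\varepsilon$, and put in each of its blocks one coefficient equal to a small multiple of $\lambda_\varepsilon$. Proposition 1 then gives a lower bound of order $\varepsilon^\beta L^{(2/p-1)/(1+2s)}$ on balls of $\mathcal B^s_{p,q}$. The logarithmic factor in the upper bound of Cai (1999) for $p<2$ is therefore unavoidable for noise-free estimators.

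### 4.2. Exact minimax results

Let $\mathcal H_\varepsilon(f)$ be the set of functions obtained from $f$ by any combination of the following operations:

- reducing magnitudes or changing signs of coefficients;
- permuting coefficients within blocks;
- permuting blocks within levels.

The last two are the invariances noted after definition 3 of Autin *et al.* (2014). A class $\Theta$ is *solid and block-invariant* if $\mathcal H_\varepsilon(f)\subset\Theta$ for every $f\in\Theta$. All Besov balls and weak Besov balls have this property.

Similarly, for $x\in\mathbb R^l$, let $H(x)$ be the set of vectors dominated in absolute value, coordinate by coordinate, by a permutation of $x$. Let $\mathsf B(x)$ be the largest Bayes risk, under unit noise and quadratic loss, of a prior on $H(x)$. Note that $\mathsf B(x)\le\min(\|x\|^2,l)$.

**Definition 4.** A level $j$ is *high* if $u_j\ge\delta L_j$. At such a level, $x$ is *weak* if $D(x)\le u_j-\delta^2L_j$. Put
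$$\mathcal C_j(x)=\max\Big[\mathsf B(x),\ \max\{\|x'\|^2:\ x'\in H(x),\ x'\text{ weak}\}\Big],$$
$$\Sigma_{\varepsilon,\delta}(f)=\varepsilon^2\sum_{j\text{ high}}\ \sum_{B\text{ of level }j}\mathcal C_j(\theta_B/\varepsilon).$$

The maxima are attained by compactness. The two terms of $\mathcal C_j$ are the cost of estimating a block and the cost of being forced to discard it.

**Theorem 3 (Exact risk).** *Fix $A\ge1$ and $0<\delta<1/8$. There is $\varepsilon_0(A,\delta)>0$ such that the following hold whenever $\varepsilon<\varepsilon_0$, $l\le AL$ and $1\le F\le\varepsilon^{-2}$.*

*(i) The estimator $\hat f^\delta$ is $(F,\varepsilon^{\delta^2/3})$-clean.*

*(ii) For every $f\in L_2([0,1])$,*
$$\mathcal R_\varepsilon(\hat f^\delta,f)\le(1-4\delta)^{-1}\Sigma_{\varepsilon,\delta}(f)+F\varepsilon^{2-4\delta}.$$

*(iii) For every $f\in L_2([0,1])$ and every $(F,\alpha)$-clean estimator $\tilde f$,*
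$$\sup_{g\in\mathcal H_\varepsilon(f)}\mathcal R_\varepsilon(\tilde f,g)\ge(1-\alpha-3\delta)\,\Sigma_{\varepsilon,\delta}(f).$$

Let $\delta_\varepsilon\to0$ so slowly that $\varepsilon<\varepsilon_0(A,\delta_\varepsilon)$ and $\delta_\varepsilon^2L\to\infty$. Let $\hat f^*$ be the estimator $\hat f^{\delta_\varepsilon}$ with $F=F_\varepsilon$. Theorem 3 immediately gives the following result.

**Corollary 2 (Exact adaptive minimaxity).** *Suppose that $l_\varepsilon\le AL$. Then $\hat f^*$ is $(F_\varepsilon,o(1))$-clean. For every solid block-invariant class $\Theta\subset L_2([0,1])$, which may depend on $\varepsilon$, and every $(F_\varepsilon,\alpha)$-clean estimator $\tilde f$,*
$$(1-\alpha-o(1))\sup_{f\in\Theta}\mathcal R_\varepsilon(\hat f^*,f)\le\sup_{f\in\Theta}\mathcal R_\varepsilon(\tilde f,f)+\varepsilon^{2-\gamma-o(1)}.$$
*The $o(1)$ terms do not depend on $\Theta$, $\tilde f$ or $\alpha$.*

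Thus $\hat f^*$ is asymptotically minimax, with constant one, among estimators with $\alpha\to0$. This holds on every such class whose risk is polynomially larger than $\varepsilon^{2-\gamma}$, although $\hat f^*$ does not depend on the class.

## 5. An explicit constant

**Theorem 4.** *Suppose that $l_\varepsilon\le AL$ and $\gamma<2/(1+2s)$. Let $a_\varepsilon>0$ solve*
$$a-\log(1+a)=\frac{2L}{l_\varepsilon}\Big(\frac2{1+2s}-\gamma\Big),$$
*and suppose that $a_\varepsilon\ge1$ for small $\varepsilon$. For fixed $R>0$, put*
$$V_\varepsilon=\min_{J\in\mathbb N}\big\{2^Ja_\varepsilon\varepsilon^2+R^22^{-2Js}\big\}.$$
*Then the maximal risk of $\hat f^*$ over $\mathcal B^s_{2,\infty}(R)$ is $(1+o(1))V_\varepsilon$. That of any $(F_\varepsilon,\alpha)$-clean estimator is at least $(1-\alpha-o(1))V_\varepsilon$.*

The quantity $V_\varepsilon$ is the risk of the best projection onto the first $J$ levels, with the noise variance multiplied by $a_\varepsilon$. For $l=1$ and $\gamma=0$, we have $a_\varepsilon\sim2\log(\varepsilon^{-2})/(1+2s)$. This is the square of the universal threshold divided by $1+2s$.

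*Remark 2.* A block with a single non-zero entry has $D(x)\ge\|x\|^2/2-\log(2l)$. It satisfies $D(x)\le u$ only up to an energy of about $2u$. By the proof of theorem 4, a block with Gaussian-like entries satisfies it up to an energy of about $al=2u+l\log(1+a)$. When $l\asymp L$, the weak blocks therefore do not form a Euclidean ball, even to first order. This is the reason for replacing the $\ell_2$-score by $T$.

## 6. Summary of results and conclusion

Control of false positives is enough to single out block thresholding among all estimators. For blocks of at most logarithmic length, the $\ell_2$-score gives the largest maxiset among noise-free estimators. The logarithmic length is the only one that combines this property with the minimax rate on $\mathcal B^s_{2,\infty}$. Exact constants are attained by the likelihood score, whose threshold is to first order the logarithm of the number of blocks on the level divided by the tolerated number of false blocks.

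The boundary case $\gamma=1/(1+2s)$ is not settled here. The results on constants are asymptotic, and we make no claim about the numerical performance of $\hat f^*$.

## Appendix: Proofs of results

We use two standard facts about $\xi\sim\mathcal N(0,I_l)$ (see Bakry *et al.*, 2014, chapter 5).

**(G1)** If $h$ is $c$-Lipschitz, each of the events $\pm\{h(\xi)-\mathbb Eh(\xi)\}\ge t$ has probability at most $e^{-t^2/(2c^2)}$. In particular, $\mathbb P(\|\xi\|>\sqrt l+t)\le e^{-t^2/2}$.

**(G2)** If $Y$ is independent of $\xi$ and $0\le t\le1$, the divergence of $\sqrt t\,Y+\sqrt{1-t}\,\xi$ from $\mathcal N(0,I_l)$ is at most $t$ times that of $Y$.

Write $x_B=\theta_B/\varepsilon$, $Y_B=\hat\theta_B/\varepsilon$ and $P_x=\mathcal N(x,I_l)$.

### A.1. Proof of proposition 1

We delete a few blocks at random, too few to be noticed, as in the lower bounds for signal detection (Ingster & Suslina, 2003).

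Put $a^2=\eta L/4$ and consider only the blocks with $0<\|x_B\|\le a$. Let $E=\sum\|x_B\|^2$ and $\pi_B=\|x_B\|^2/E$. We may assume that $E\ge F^2\varepsilon^{-\eta}$, since otherwise there is nothing to prove.

Replace each of these blocks by zero, independently, with probability $q_B=LFe^{a^2}\pi_B$. Since $\sum\pi_B^2\le a^2/E$,
$$h^2:=e^{a^2}\sum q_B^2\le L^2a^2\varepsilon^{\eta/4}\to0 .$$
In particular, $q_B\le1$ for small $\varepsilon$. The new law of $Y_B$ has $\chi^2$-divergence at most $q_B^2e^{a^2}$ from $P_{x_B}$. The squared Hellinger distance is bounded by $\chi^2$ and is subadditive over products. Hence deletion changes the joint law of any subfamily of the observations by at most $h$ in total variation.

Let $W_B=dP_{x_B}/dP_0$. Independently *mark* each deleted block with probability
$$e^{-a^2}W_B(Y_B)\mathbf 1\{W_B(Y_B)\le e^{a^2}\}.$$
Then
$$\mathbb P(B\text{ marked},\,Y_B\in dy)=LF\pi_B\mathbf 1\{W_B(y)\le e^{a^2}\}P_{x_B}(dy).$$
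Moreover, $P_{x_B}(W_B>e^{a^2})\le e^{-a^2/8}$. The number $V$ of blocks that are both marked and kept therefore satisfies
$$\mathbb EV\ge LF\Big\{\sum\pi_B\mathbb P_f(B\text{ kept})-e^{-a^2/8}-h\Big\}.$$

The total number $N$ of marks has mean and variance at most $LF$. Let $\mathcal E$ be the event that at least $F$ false blocks are kept. It has probability at most $\alpha$, conditionally on any deletion pattern. Marked blocks have zero signal, so $V\le F+N\mathbf 1_{\mathcal E}$. Consequently,
$$\mathbb EV\le F+\alpha LF+\mathbb E(N-LF)_+\le F+\alpha LF+\sqrt{LF}.$$

The two bounds give $\sum\pi_B\mathbb P_f(B\text{ kept})\le\alpha+\eta$ for $\varepsilon<\varepsilon_0(\eta)$. A block that is not kept contributes $\|\theta_B\|^2$ to the loss. The risk is thus at least $(1-\alpha-\eta)\varepsilon^2E$. ∎

### A.2. Proof of theorem 1

*Upper bound.* The estimator inspects at most $2\varepsilon^{-2}$ blocks. By (G1), outside an event of probability at most $2\varepsilon^6$, all of them satisfy $\varepsilon\|\xi_B\|\le m\lambda_\varepsilon/2$. In that case no false block is kept, a kept block has $\|\theta_B\|>m\lambda_\varepsilon/2$, and a killed block has $\|\theta_B\|\le3m\lambda_\varepsilon/2$. The loss on each inspected block is then at most $\min(\|\theta_B\|^2,9m^2\lambda_\varepsilon^2/4)$.

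The error on an inspected block never exceeds $\varepsilon\|\xi_B\|+m\lambda_\varepsilon$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(\lambda_\varepsilon^2)$ to the risk. So do the coarse coefficients. The uninspected levels contribute $O(\varepsilon^\beta)$ when $f\in\mathcal B^{s/(1+2s)}_{2,\infty}$. Hence $\mathcal W\subset\mathrm{MS}(\hat f_m^{\rm BT},\rho)$.

*Converse.* Let $\tilde f$ be clean and $f\in\mathrm{MS}(\tilde f,\rho)$. Choose $0<\eta<1-\alpha$ with $2\gamma+\eta<2-\beta$. By proposition 1, there are $c,C>0$ and $\varepsilon_*<e^{-1}$ such that
$$\Delta_\varepsilon(f,c\lambda_\varepsilon)\le C\rho_\varepsilon\qquad\text{for all }\varepsilon\le\varepsilon_*.$$

Put $\varepsilon_i=2^i\varepsilon$ and $v_i=c\lambda_{\varepsilon_i}$ for $0\le i\le I$, where $I$ is the last index with $\varepsilon_I\le\varepsilon_*$. The $v_i$ increase, and $(v_0/v_i)^2\le(1+i)4^{-i}$. Each block of $\mathcal P_\varepsilon$ is a union of blocks of $\mathcal P_{\varepsilon_i}$, so
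$$\Delta_\varepsilon(f,v_i)\le\Delta_{\varepsilon_i}(f,v_i)\le C2^{i\beta}\rho_\varepsilon .$$
Sorting the blocks by norm gives
$$\sum_B\min(\|\theta_B\|^2,v_0^2)\le\Delta_\varepsilon(f,v_0)+\sum_{i=1}^I\frac{v_0^2}{v_{i-1}^2}\Delta_\varepsilon(f,v_i)+\frac{v_0^2}{v_I^2}\|f\|_2^2 .$$
This is $O(\rho_\varepsilon)$, because $\beta<2$ and $v_I$ is bounded away from zero. Thus $f\in\mathcal W$. Taking $\tilde f=\hat f_m^{\rm BT}$ gives the stated equality. ∎

### A.3. Proof of theorem 2

Fix $\kappa\in(2-\beta,2)$ and a rapidly decreasing sequence $\varepsilon_i$, with $\varepsilon_1$ small and $\varepsilon_{i+1}\le\varepsilon_i^2$. Put $j_i=\lfloor\kappa\log_2\varepsilon_i^{-1}\rfloor$. We construct a random function $f=\sum f_i$. The $f_i$ are independent, and $f_i$ lives on level $j_i$ and has deterministic energy $E_i\asymp\rho_{\varepsilon_i}$.

Since $\kappa<2$, every realization lies in $\mathcal B^{s/(1+2s)}_{2,\infty}$. Also,
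$$\sum_{k>i}E_k=O(\rho_\varepsilon)\qquad\text{for }\varepsilon_{i+1}<\varepsilon\le\varepsilon_i.\tag{1}$$
We shall ensure two properties.

(a) Every realization belongs to the maxiset of some clean estimator.

(b) At some noise levels $\varepsilon_i'=o(\varepsilon_i)$, the Bayes risk for $f_i$ is at least $cE_i$, with $c>0$.

These suffice. Given any estimator, project its level $j_i$ onto the ball of radius $\sqrt{E_i}$. This does not increase the loss on that level and bounds it by $4E_i$. By (b), the risk at noise $\varepsilon_i'$ is at least $cE_i/2$ with prior probability at least $c/8$. By Fatou's lemma, this occurs for infinitely many $i$ with positive probability. Since $E_i/\rho_{\varepsilon_i'}\to\infty$, some realization lies outside the maxiset of the given estimator.

*Long blocks.* Choose the $\varepsilon_i$ so that $l_{\varepsilon_i}/\log\varepsilon_i^{-1}\to\infty$, and put $\varepsilon_i'=8\lambda_{\varepsilon_i}/\sqrt{l_{\varepsilon_i}}$. Fill $\lceil\rho_{\varepsilon_i}/\lambda_{\varepsilon_i}^2\rceil$ blocks of $\mathcal P_{\varepsilon_i}$ at level $j_i$ with independent symmetric entries $\pm\varepsilon_i'$. There is enough room because $\kappa>2-\beta$. Property (b) holds since a random sign has positive Bayes risk under unit noise.

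For (a), fix a realization with coefficients $\theta^0$, and define an estimator as follows. It returns $\theta^0$ on the coarse coefficients. It returns $\theta^0_B$ on a block if
$$\|\theta_B^0\|\ge8\lambda_\varepsilon\qquad\text{and}\qquad\langle\hat\theta_B,\theta^0_B\rangle>4\lambda_\varepsilon\|\theta^0_B\|,$$
and zero otherwise. It performs $O(\varepsilon^{-2})$ tests. Each errs with probability at most $\varepsilon^8$, both when $\theta_B=0$ and when $\theta_B=\theta^0_B$. The estimator is therefore clean. For $\varepsilon\le\varepsilon_i$, every block meeting the support of $f_1+\dots+f_i$ is tested. By (1), the risk at $\theta^0$ is $O(\rho_\varepsilon)$.

*Many false blocks.* Suppose that $2\gamma>2-\beta$. At level $j_i$, take $m_i=\lceil\rho_{\varepsilon_i}/\varepsilon_i^2\rceil$ disjoint groups of $N_i=\lfloor2^{j_i}/m_i\rfloor\to\infty$ positions. Independently in each group, put one coefficient equal to $\varepsilon_i$ at a uniform position. Let $v^2=\frac12\log N_i$ and $\varepsilon_i'=\varepsilon_i/v$.

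At noise $\varepsilon_i'$, the posterior weights of the positions in a group are proportional to $e^{vY_k-v^2/2}$, where the $Y_k$ are the standardized observations. The true position has weight $N_i^{1/4+o_P(1)}$. By Chebyshev's inequality, the others have total weight $N_i(1+o_P(1))$. The posterior probability $p$ of the true position thus tends to zero in probability. The Bayes risk of a group is $\varepsilon_i^2(1-\mathbb Ep)$, which proves (b).

For (a), fix a realization $\theta^0$. For $\varepsilon_{i+1}<\varepsilon\le\varepsilon_i$, let $S$ be the support of $f_1+\dots+f_i$. Return this sum if
$$\varepsilon^{-2}\|\hat\theta_S-\theta_S^0\|^2\le|S|+F_\varepsilon/2,$$
and zero otherwise. We have $|S|\le\varepsilon^{\beta-2-o(1)}$, so $F_\varepsilon^2/|S|$ grows at least polynomially in $\varepsilon^{-1}$.

The estimator can keep $F_\varepsilon$ false blocks only if the true signal vanishes at $F_\varepsilon$ points of $S$. The statistic is then chi-square with non-centrality at least $F_\varepsilon$. By Chebyshev's inequality, the displayed event then has probability $o(1)$, uniformly in the signal. Hence the estimator is clean.

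At $\theta^0$, the statistic is a central chi-square. The event fails with probability at most $\exp\{-c'\min(F_\varepsilon^2/|S|,F_\varepsilon)\}=O(\rho_\varepsilon)$. Together with (1), this proves (a). ∎

### A.4. Proof of corollary 1

For the stated function and any $c>0$,
$$\Delta_\varepsilon(f,c\lambda_\varepsilon)\asymp(\lambda_\varepsilon^2/l)^{2s/(1+2s)}=\varepsilon^{\beta+o(1)}.$$
Proposition 1 with small $\eta$ gives the lower bound. This function lies in $\mathcal B^s_{2,\infty}$, so the rate $\varepsilon^\beta$ requires $\liminf l/L>0$. By theorem 2, the existence of a best estimator requires $l=O(L)$.

Conversely, let $l\asymp L$ and $f\in\mathcal B^s_{2,\infty}(R)$. The sum defining $\mathcal W$ is at most $\min_J\{2^J\lambda_\varepsilon^2/l+R^22^{-2Js}\}=O(\varepsilon^\beta)$, and theorem 1 applies. ∎

### A.5. Three lemmas

**Lemma 1.** *For $x\in\mathbb R^l$ and $0\le t\le1$,*
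$$\tfrac12\{\|x\|^2-l\log(1+\|x\|^2/l)\}\le D(x)\le\tfrac12\|x\|^2,\qquad D(\sqrt t\,x)\le tD(x).\tag{2}$$
*In particular, $\|x\|^2\le4D(x)+l$. The function $\log\Lambda_x$ is $\|x\|$-Lipschitz. If $K$ is large enough in terms of $A$, and $l\le AK$, then*
$$P_0(T>t)\le\exp(-t+K^{4/5})\qquad\text{for }0\le t\le3K.\tag{3}$$

*Proof.* By the invariance of $\Lambda_x$, the number $D(x)$ is the divergence from $P_0$ of the law of $Y=\sigma x+\xi$, with $\sigma$ uniform on $\Gamma$. Convexity of the divergence gives the upper bound in (2). Since $\mathbb E\|Y\|^2=l+\|x\|^2$, the entropy of $Y$ is at most $\frac l2\log\{2\pi e(1+\|x\|^2/l)\}$, which gives the lower bound. The scaling inequality is (G2). The bound on $\|x\|^2$ follows from $\log(1+v)\le(1+v)/2$. The gradient of $\log\Lambda_x$ is an average of the vectors $\sigma x$, so its norm is at most $\|x\|$.

For (3), put $M=(\sqrt A+3)^2$. By (G1), $P_0(\|y\|^2>MK)\le e^{-9K/2}$. Suppose that $\|y\|^2\le MK$. Only vectors with $\|x\|\le2\sqrt{MK}$ matter in $T(y)$, since the others have $\Lambda_x(y)\le1=\Lambda_0(y)$.

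Round the coordinates of $x$ towards zero to multiples of $K^{-1/4}$, and call the result $z$. Then
$$\log\Lambda_x(y)\le\log\Lambda_z(y)+\sqrt{AM}\,K^{3/4}.$$
The function $\Lambda_z$ depends only on the multiplicities of the absolute values in $z$. There are thus at most $(l+1)^{2\sqrt MK^{3/4}+1}$ such functions, each of mean one under $P_0$. Markov's inequality and a union bound give (3). ∎

**Lemma 2.** *We have $\|e_l(y)-y\|\le l$. The quantity*
$$\omega(l)=\sup_{x\in\mathbb R^l}\mathbb E\big(\|e_l(x+\xi)-x\|^2-\mathsf B(x)\big)_+$$
*is finite for each $l$, and $\omega(l)=o(l)$ as $l\to\infty$.*

*Proof.* The first two assertions follow from the definition of $K_l$.

For a scalar standard Gaussian $\zeta$, Stein's identity gives
$$r_k(v):=\mathbb E\{\zeta+g_k(v+\zeta)\}^2=\mathbb EU_k(v+\zeta).$$
The function $r_k$ is even and continuous, and tends to one at infinity. With $Y=x+\xi$, both $\sum_iU_k(Y_i)$ and the loss of the $k$th rule are sums of independent terms, with expectation $\sum_ir_k(x_i)$. By the definition of $K_l$, their standard deviations, summed over $k\le K_l$, are $O(l^{3/4})$ uniformly in $x$. It therefore suffices to show that, uniformly in $x$,
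$$\min_{k\le K_l}\sum_ir_k(x_i)\le\mathsf B(x)+o(l).\tag{4}$$

By compactness, it is enough to prove (4) along sequences for which the empirical law $G_l$ of the $|x_i|$ converges on $[0,\infty]$. Write the limit as $G=(1-\pi)G_0+\pi\delta_\infty$, with $G_0$ a law on $[0,\infty)$. Let $b(\cdot)$ denote the scalar Bayes risk of a law after symmetrization.

The Bayes rule for the symmetrized $G_0$ has the form $y+g(y)$, where $g$ is odd and square integrable for the marginal law. The excess risk of $g_k$ is its squared distance to $g$ in that $L_2$ space. Since the $g_k$ are dense and $K_l\to\infty$,
$$\limsup\ l^{-1}\min_{k\le K_l}\sum_ir_k(x_i)\le\pi+(1-\pi)b(G_0).\tag{5}$$

Fix a continuity point $M>0$ of $G$, and $\eta>0$. Construct $G_l'$ from $G_l$ in two steps. First move the $\lceil\eta l\rceil$ largest values to zero. Then replace the remaining mass above $M$ by the uniform law $Q_M$ on $[0,M]$. For every $t\ge0$,
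$$G_l'(t,\infty)\le\{G_l(t,\infty)-\eta\}_+.$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, a sample of size $l$ from the symmetrized $G'_l$ lies in $H(x)$ with probability tending to one. Its entries are bounded by $M$, so conditioning on this event lowers the Bayes risk by at most $o(l)$. Thus $\mathsf B(x)\ge l\,b(G_l')-o(l)$.

On laws supported in $[0,M]$, the function $b$ is weakly continuous and is $4M^2$-Lipschitz in total variation. Letting $l\to\infty$ and then $\eta\to0$, we obtain
$$\liminf\ l^{-1}\mathsf B(x)\ge b\big(G|_{[0,M]}+G(M,\infty]\,Q_M\big)\ge G[0,M]\ b\big(G(\cdot\mid[0,M])\big)+\pi\,b(Q_M).$$
The last step uses the concavity of $b$. As $M\to\infty$, the first term increases to $(1-\pi)b(G_0)$, by monotone convergence of the unnormalized posterior variances. Also, $b(Q_M)\to1$. Comparison with (5) proves (4). ∎

**Lemma 3.** *Fix $N$ blocks and the signal outside them. Choose one of the $N$ blocks uniformly and give it the value $\varepsilon\sigma x$, with $\sigma$ uniform on $\Gamma$. Set the others to zero. For any $W>0$, an $(F,\alpha)$-clean estimator keeps the chosen block with probability at most*
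$$\alpha+P_x(\Lambda_x>W)+\sqrt{W/N}+FW/N .$$

*Proof.* Let $\mathbb E_0$ refer to the configuration in which all $N$ blocks vanish. Put $Z_B=N^{-1}\Lambda_x(Y_B)\mathbf 1\{\Lambda_x(Y_B)\le W\}$. By a change of measure, the probability in question is at most
$$P_x(\Lambda_x>W)+\mathbb E_0\sum_BZ_B\mathbf 1\{B\text{ kept}\}.$$
If fewer than $F$ of the blocks are kept, the sum is at most $FW/N$. The opposite event has probability at most $\alpha$. Since $\sum_BZ_B$ has mean at most one and variance at most $W/N$, that event contributes at most $\alpha+\sqrt{W/N}$. ∎

### A.6. Proof of theorem 3

Constants depend only on $A$ and $\delta$. The $o(\cdot)$ terms are uniform in $j$ and $x$, because $L_j\ge L$ and $l\le AL_j$. In particular, $\omega(l)=o(L_j)$. Note that $u_j\le L_j$.

*Proof of (i).* By (3) with $K=L_j$,
$$P_0(T>t_j)\le e^{-u_j-\delta^2L_j/2}.\tag{6}$$
The expected number of false blocks is at most $F\sum_je^{-\delta^2L_j/2}\le CFL\varepsilon^{\delta^2/2}$. Markov's inequality gives (i).

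*Proof of (ii).* Let $R_j(x)$ be the risk, in units of $\varepsilon^2$, on a block of level $j$ with $x_B=x$. Lemma 2 and the inequality $\mathsf B(x)\le\|x\|^2$ give two bounds:
$$R_j(x)\le\|x\|^2+\omega(l),\qquad R_j(x)\le\mathsf B(x)+\omega(l)+\|x\|^2P_x(T\le t_j).\tag{7}$$
Consider first a high level. There are three cases.

*Case 1: $D(x)>t_j+\delta^2L_j$.* Lemma 1 gives $\|x\|^2\le C\{D(x)-t_j\}$. Since $T\ge\log\Lambda_x$, (G1) yields
$$P_x(T\le t_j)\le\exp\{-\|x\|^2/(2C^2)\}.$$
By (7), $R_j(x)\le\mathsf B(x)+o(L_j)$. By (2), $x$ can be shrunk to a weak vector of squared norm $2(u_j-\delta^2L_j)\ge\delta L_j$. Thus $\mathcal C_j(x)\ge\max\{\mathsf B(x),\delta L_j\}$, and $R_j(x)\le(1+o(1))\mathcal C_j(x)$.

*Case 2: $D(x)\le t_j+\delta^2L_j$ and $\|x\|>\delta^2\sqrt{L_j}/8$.* By (7), $R_j(x)\le(1+o(1))\|x\|^2$. Since the level is high,
$$\frac{u_j-\delta^2L_j}{u_j+2\delta^2L_j}\ge1-3\delta .$$
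By (2), the vector $\sqrt{1-3\delta}\,x$ is weak. Hence $R_j(x)\le(1-4\delta)^{-1}\mathcal C_j(x)$.

*Case 3: $\|x\|\le\delta^2\sqrt{L_j}/8$.* By (2), $x$ is weak, so $\mathcal C_j(x)=\|x\|^2$. If $P_0(\mathcal E)\le e^{-v}$ and $\|x\|<\sqrt{2v}$, Hölder's inequality gives $P_x(\mathcal E)\le e^{-v+\|x\|\sqrt{2v}}$. With (6), this shows that
$$P_x(T>t_j)\le(F/n_j)e^{-\delta^2L_j/4}.$$
The loss on a kept block is at most $2\|\xi\|^2+2l^2$. Split according to whether $\|\xi\|^2\le(\sqrt A+3)^2L_j$, and use (G1). This gives
$$R_j(x)\le\mathcal C_j(x)+CL_j^2(F/n_j)e^{-\delta^2L_j/4}+e^{-3L_j}.$$
Since $n_j\le e^{L_j}$, the last two terms sum to at most $F$ over all blocks of all high levels.

Now consider a level that is not high. We have $R_j(x)\le CL_j$ for every $x$. Indeed, the bound $R_j(x)\le\mathsf B(x)+o(L_j)$ of case 1 remains valid. Outside that case, $\|x\|^2\le CL_j$ by lemma 1, and the first bound in (7) applies.

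Such a level satisfies $2^j<lFe^{\delta L_j}$. As $F\le\varepsilon^{-2}$ and $\delta<1/8$, this forces $L_j\le3L$, and hence $n_j\le F\varepsilon^{-3\delta}$. These levels contribute at most $CL^2F\varepsilon^{2-3\delta}$ to the risk. The coarse coefficients contribute $l\varepsilon^2$. Adding all contributions proves (ii).

*Proof of (iii).* We may assume that $\alpha+3\delta<1$. We construct a prior on $\mathcal H_\varepsilon(f)$ that vanishes outside the high levels. Independently at each high level, proceed as follows.

1. Set to zero the $\lceil\delta n_j\rceil\le2\delta n_j$ blocks with the smallest costs $\mathcal C_j(x_B)$.
2. Replace each remaining block independently. If $\mathcal C_j(x_B)=\mathsf B(x_B)$, use a draw from a least favourable prior on $H(x_B)$. Otherwise use $\sigma x'$, where $x'\in H(x_B)$ is weak, $\|x'\|^2=\mathcal C_j(x_B)$ and $\sigma$ is uniform on $\Gamma$.
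3. Permute all the blocks of the level uniformly, and multiply by $\varepsilon$.

Consider a block of the first kind in step 2. Conditionally on all positions and all other values, its Bayes risk is $\varepsilon^2\mathsf B(x_B)$. Any estimator thus incurs at least $\varepsilon^2\mathcal C_j(x_B)$ on it.

For a block of the second kind, condition on the other levels and on the positions and values of the other blocks from step 2. Lemma 3 then applies with $N\ge\delta n_j$. Take $W=e^{u_j-\delta^2L_j/2}$, so that
$$FW/N\le\delta^{-1}e^{-\delta^2L_j/2}=o(1).$$
Since $x'$ is weak, $\|x'\|^2\le(4+A)L_j$, and (G1) gives
$$P_{x'}(\Lambda_{x'}>W)\le\exp\{-\delta^4L_j/(32+8A)\}=o(1).$$
The block is thus kept with probability at most $\alpha+\delta$. It contributes at least $(1-\alpha-\delta)\varepsilon^2\mathcal C_j(x_B)$ to the average risk.

Step 1 removes at most a fraction $2\delta$ of the total cost. The average risk is therefore at least $(1-\alpha-\delta)(1-2\delta)\Sigma_{\varepsilon,\delta}(f)$, which proves (iii). ∎

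### A.7. Proof of theorem 4

Write $a=a_\varepsilon$, $r=2/(1+2s)$ and $u^*=(r-\gamma)L$. Then $\frac l2\{a-\log(1+a)\}=u^*$ and $1\le a=O(L)$. It follows that $V_\varepsilon=\varepsilon^{\beta+o(1)}$, and that a minimizing $J$ satisfies $2^J=\varepsilon^{-r+o(1)}$.

*Upper bound.* For $j<J$, we have $u_j\le(1+o(1))u^*$. The function $v-\log(1+v)$ is convex and vanishes at zero. By (2), weak vectors at these levels thus have squared norm at most $(1+o(1))al$. Also, $\mathsf B(x)\le l\le al$. For $j\ge J$, use $\mathcal C_j(x)\le\|x\|^2$.

Hence $\Sigma_{\varepsilon,\delta}(f)\le(1+o(1))V_\varepsilon$ on the ball, uniformly in $\delta$. Theorem 3(ii) gives the upper bound for $\hat f^*$. Its remainder is negligible because $\gamma<r$.

*A block of large energy and small divergence.* We claim that there is $x\in\mathbb R^l$ with
$$\|x\|^2=(1+o(1))al,\qquad D(x)\le(1+o(1))u^*.\tag{8}$$
Passing to subsequences, we may assume that $l=o(L)$ or $l\asymp L$. In the first case, $al\sim2u^*$, and (2) gives the claim.

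In the second case, $a$ is bounded. Let $X\sim\mathcal N(0,aI_l)$ and $Y=X+\xi$. The log-likelihood ratio of the law of $Y$ against $P_0$, evaluated at $Y$, is $u^*+O_P(\sqrt L)$. By (3),
$$\mathbb P\{T(Y)>u^*+L^{9/10}\}\le o(1)+e^{u^*+L^{3/5}}P_0(T>u^*+L^{9/10})=o(1).$$
On the other hand, $T(Y)\ge\log\Lambda_X(Y)=D(X)+O_P(\sqrt L)$ by (G1). A typical value of $X$ therefore satisfies (8).

*Lower bound.* Fix a small $\delta$, and consider the levels with $\varepsilon^{-r+\delta}\le2^j\le\varepsilon^{-2}$. They are high and satisfy $u_j-\delta^2L_j\ge u^*-4\delta L$. By (2) and (8), each of them admits weak vectors of every squared norm up to $(1-C\delta)al$. Here $C$ depends only on $s$ and $\gamma$.

Put
$$S_j=\min_{J\ge j}\{(2^J-2^j)a\varepsilon^2+R^22^{-2Js}\}.$$
Then $S_j\le R^22^{-2js}$ and $0\le S_j-S_{j+1}\le2^ja\varepsilon^2$. On each of the chosen levels, distribute the energy $(1-C\delta)(S_j-S_{j+1})$ equally among weak blocks. Set all other coefficients to zero.

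The resulting function lies in $\mathcal B^s_{2,\infty}(R)$. If $j_1$ is the first chosen level, then
$$\Sigma_{\varepsilon,\delta}(f)\ge(1-C\delta)\big(V_\varepsilon-2^{j_1}a\varepsilon^2-R^2\varepsilon^{4s}\big)=(1-C\delta-o(1))V_\varepsilon .$$
Apply theorem 3(iii) and let $\delta\to0$. This gives the lower bound for all $(F_\varepsilon,\alpha)$-clean estimators, including $\hat f^*$ with $\alpha=o(1)$. ∎
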